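# SHARP INNER ITERATION COUNTS FOR THE MODULUS-BASED CIRCULANT AND SKEW-CIRCULANT SPLITTING METHOD FOR TOEPLITZ LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** By means of an exact error identity, we improve the convergence theorem of Wu and Li for the modulus-based circulant and skew-circulant splitting (MCSCS) method with parameters $\alpha,\sigma>0$. For every positive definite Toeplitz matrix, we give explicit parameters for which the method converges with arbitrary numbers of inner sweeps. If the eigenvalues of the circulant and skew-circulant parts lie in the disc with diameter $[0,L]$, then for all $\alpha,\sigma$ it suffices to use $O\big((\frac{\alpha+\sigma}{\alpha}+\frac{L}{\alpha+\sigma})\log(2+\frac L\alpha)\big)$ sweeps, independently of the dimension and of the smallest eigenvalue. This worst-case order is exact when $L/\alpha$ is sufficiently large. For $\sigma=\alpha$, one sweep suffices for the whole class if and only if $\alpha\ge L/2$.

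**Key words.** linear complementarity problem, Toeplitz matrix, modulus-based circulant and skew-circulant splitting, inner iterations

**AMS subject classifications.** 65F10, 65H10, 90C33

## 1. Introduction

Linear complementarity problems (LCPs) with Toeplitz structure arise when contact and obstacle problems are discretized on uniform grids; see, e.g., Vollebregt [13]. Bai [1] introduced the modulus-based matrix splitting methods, which solve an absolute value equation equivalent to the LCP. Kumar, Sengar, and Deepmala [9] survey the later developments.

For Toeplitz linear systems, Ng [11] designed the circulant and skew-circulant splitting (CSCS) iteration, an analogue of the HSS iteration of Bai, Golub, and Ng [2]. Salkuyeh [12] and Gu et al. [8] used HSS and CSCS, respectively, as inner solvers for absolute value equations. Wu and Li [15] carried this approach over to the Toeplitz LCP and obtained the MCSCS method. Their theorem, to our knowledge the strongest available for this method, has two restrictions. Both splitting matrices must be positive definite, and the number of inner sweeps must exceed a bound that becomes infinite as the system matrix approaches a singular one. Bredies and Sun [4] proved convergence with any fixed number of inner steps for preconditioned Douglas–Rachford methods. They require self-adjoint preconditioners, whereas the CSCS preconditioner is in general nonsymmetric even for a symmetric matrix.

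In this paper, we leave the MCSCS method unchanged and improve its convergence theorem. We first show that, for explicit parameters, both restrictions can be dropped for every positive definite Toeplitz matrix (Theorem 3.3 and Corollary 3.4).

We then treat arbitrary parameters $\alpha,\sigma>0$. Consider the positive definite Toeplitz matrices whose two splitting matrices have their eigenvalues in the disc with diameter $[0,L]$. Every matrix admitted in [15] is of this kind for some $L$. Let $N_*$ be the least number of sweeps from which on convergence is guaranteed for the whole class. We prove that

$$N_*\le\Big\lceil 26\Big(\frac{\alpha+\sigma}{\alpha}+\frac{L}{\alpha+\sigma}\Big)\log\Big(2+\frac L\alpha\Big)\Big\rceil$$

(Theorem 3.6), while the theorem in [15] gives no finite bound for $N_*$. For sufficiently large $L/\alpha$, we prove a lower bound of the same order. If $\sigma\ge L$, we also find the leading constant as $L/\alpha\to\infty$, and if $\sigma=\alpha$, we show that $N_*=1$ exactly when $\alpha\ge L/2$ (Theorem 4.3). The lower bounds use nonsymmetric matrices.

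The proofs draw on two established ideas. The disc condition is a form of cocoercivity, whose use in three-operator splitting is known from Davis and Yin [7]. Combining a quadratic Lyapunov function with a quadratic bound on the nonlinearity is a technique from control theory; see Lessard, Recht, and Packard [10].

Section 2 collects notation and lemmas. Section 3 states the method and proves the convergence theorems, and Section 4 shows that they are optimal in the senses just described. An example is given in Section 5 and conclusions in Section 6.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm, $\rho(\cdot)$ is the spectral radius, and $|x|$ is taken componentwise. Let $A=(a_{i-j})\in\mathbb R^{n\times n}$ be a Toeplitz matrix that is positive definite, i.e., $H=(A+A^T)/2$ is positive definite. We write

$$\|x\|_H^2=x^TAx,\qquad \mu=\lambda_{\min}(H),\qquad \Lambda=\max_{x\ne0}\frac{\|Ax\|^2}{x^TAx}.$$

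For symmetric $A$, we have $\Lambda=\lambda_{\max}(A)$. For any real square matrix $X$ and $c>0$,

$$\|Xx\|^2\le c\,x^TXx\ \text{ for all }x\quad\Longleftrightarrow\quad \|X-\tfrac c2I\|\le\tfrac c2. \tag{2.1}$$

Hence $A$ and $A^T$ have the same constant $\Lambda$, and $\|H^{-1/2}A\|^2=\Lambda$ and $\mu\le\|H\|\le\Lambda$.

The splitting of Ng [11] is $A=C+S$, where $C$ is circulant and $S$ is skew-circulant. Their first columns are given by

$$c_0=s_0=\tfrac12a_0,\qquad c_j=\tfrac12(a_j+a_{j-n}),\qquad s_j=\tfrac12(a_j-a_{j-n}),\qquad 1\le j<n.$$

Both matrices are normal and can be diagonalized by the FFT.

The problem LCP$(q,A)$ asks for $z\in\mathbb R^n$ with

$$w=Az+q\ge0,\qquad z\ge0,\qquad z^Tw=0.$$

As $A$ is positive definite, there is exactly one solution pair $z^*,w^*$ [6].

**Lemma 2.1** (See [1]). *For $\alpha>0$, the vector $x^*=\frac12(z^*-w^*/\alpha)$ satisfies $z^*=|x^*|+x^*$ and*
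$$(\alpha I+A)x^*=(\alpha I-A)|x^*|-q .$$

For $L>0$, let $\mathcal T(L)$ be the class of real positive definite Toeplitz matrices, of any order, for which all eigenvalues of $C$ and $S$ lie in

$$\mathbb D_L=\{\lambda\in\mathbb C:\ |\lambda-L/2|\le L/2\}.$$

If $C$ and $S$ are positive definite, then $A\in\mathcal T(L)$, where $L$ is the maximum of $|\lambda|^2/\operatorname{Re}\lambda$ over their eigenvalues. For symmetric $A$, this is $L=\max\{\|C\|,\|S\|\}$. Given $\alpha,\sigma>0$, we set

$$\omega=\alpha+\sigma,\qquad \tau=\log\frac\omega\sigma,\qquad \theta=\frac{\sigma^2}{\omega^2}=\exp(-2\tau),\qquad r=\frac L\alpha,$$

$$\Theta=\frac\omega\alpha+\frac L\omega,\qquad \eta=\max\Big\{\frac\sigma\omega,\frac{L-\sigma}{\omega+L}\Big\}<1,\qquad \sigma_0=\sqrt{\frac{\alpha L}2+\frac{\alpha^2}4}-\frac\alpha2 .$$

The conditions $\sigma\ge\sigma_0$, $\ 2\sigma\omega\ge\alpha L$, and $\eta^2=\theta$ are equivalent. The optimal shift derived in [15, Section 4] for symmetric matrices exceeds $\sigma_0$.

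**Lemma 2.2.** *Let $A\in\mathcal T(L)$ and $X\in\{C,S,C^T,S^T\}$. Then $\|Xx\|^2\le Lx^TXx$, and*
$$\|X\|\le L,\qquad \|(\omega I+X)^{-1}\|\le1/\omega,\qquad \|(\sigma I-X)(\omega I+X)^{-1}\|\le\eta .$$
*Moreover, $\Lambda\le2L$ and*
$$\|Cx\|^2+\|Sx\|^2=\|C^Tx\|^2+\|S^Tx\|^2\le L\|x\|_H^2. \tag{2.2}$$

*Proof.* Since $X$ is normal, the first inequality follows from (2.1), and the three norms can be read off the eigenvalues. For the last of them, note that $\lambda\mapsto(\sigma-\lambda)/(\omega+\lambda)$ maps $\mathbb D_L$ onto the disc with diameter $[(\sigma-L)/(\omega+L),\,\sigma/\omega]$. Adding the first inequality for $C$ and $S$ gives (2.2), which implies $\|Ax\|^2\le2L\|x\|_H^2$. □

**Lemma 2.3** (von Neumann [14]). *If $\|R\|\le s$ and $f$ is a rational function without poles in $|\xi|\le s$, then $\|f(R)\|\le\max_{|\xi|=s}|f(\xi)|$.*

## 3. The modulus-based CSCS iteration method

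We consider the following method of Wu and Li [15], written without a stopping test.

**Method 1** (MCSCS). Choose $\alpha,\sigma>0$, a vector $x^0\in\mathbb R^n$, and positive integers $l_0,l_1,\dots$. For $k=0,1,\dots$, perform these steps.

*Step 1.* Put $x^{k,0}=x^k$. For $j=0,\dots,l_k-1$, carry out the sweep
$$\begin{cases}(\omega I+C)x^{k,j+\frac12}=(\sigma I-S)x^{k,j}+(\alpha I-A)|x^k|-q,\\ (\omega I+S)x^{k,j+1}=(\sigma I-C)x^{k,j+\frac12}+(\alpha I-A)|x^k|-q.\end{cases}$$

*Step 2.* Put $x^{k+1}=x^{k,l_k}$ and $z^{k+1}=|x^{k+1}|+x^{k+1}$.

Define
$$M=\alpha I+A,\quad G=M^{-1}(\alpha I-A),\quad B=\frac{(\omega I+C)(\omega I+S)}{\omega+\sigma},\quad W=I-B^{-1}M .$$
Since $B-M=(\sigma I-C)(\sigma I-S)/(\omega+\sigma)$, we have the usual similarity [2, 11]
$$W=(\omega I+S)^{-1}R\,(\omega I+S),\qquad R=(\sigma I-C)(\omega I+C)^{-1}(\sigma I-S)(\omega I+S)^{-1}. \tag{3.1}$$
Let $e^k=x^k-x^*$, $e^{k,j}=x^{k,j}-x^*$, and $d^k=|x^k|-|x^*|$. Eliminating the half step and using Lemma 2.1 gives
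$$e^{k,j+1}=We^{k,j}+(I-W)Gd^k,\qquad e^{k+1}=W^{l_k}e^k+(I-W^{l_k})Gd^k. \tag{3.2}$$
Note that $\|d^k\|\le\|e^k\|$ and $\|z^k-z^*\|\le2\|e^k\|$. The known result follows from (3.2) by the triangle inequality.

**Theorem 3.1** (Wu and Li [15]). *Let $C$ and $S$ be positive definite, and let $\zeta=\|G\|$. Method 1 converges for every $x^0$ if $\liminf l_k\ge N$, where*
$$\|W\|^l<\frac{1-\zeta}{1+\zeta}\qquad\text{for all } l\ge N. \tag{3.3}$$

For $A=\varepsilon I$ and $\varepsilon\to0$, we have $\|W\|\to\theta$ and $\zeta\to1$. Thus, whatever $\alpha$ and $\sigma$ are, no $N$ satisfies (3.3) on all of $\mathcal T(L)$. We replace the triangle inequality by an identity.

**Lemma 3.2.** *Let $A$ be positive definite, let $I-T$ be nonsingular, and let $0<t<1$. For $e,d\in\mathbb R^n$, define*
$$K=(1-t)M(I-T)^{-1}-M,\qquad e^+=Te+(I-T)Gd,$$
$$v=\frac{e-e^+}{1-t},\qquad p=e-v,\qquad u=p+d .$$

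1. *We have*
$$e^+=te+(1-t)p,\qquad 2\alpha p=(\alpha I-A)u+Kv,\qquad 2\alpha d=Mu-Kv, \tag{3.4}$$
*and, with $Q=\|u\|_H^2-u^TKv+\alpha t\|v\|^2$,*
$$\|e^+\|^2=t\|e\|^2+(1-t)\|d\|^2-\frac{1-t}{\alpha}\,Q. \tag{3.5}$$

2. *If $\|K^Ty\|\le2\gamma\sqrt{\alpha t}\,\|y\|_H$ for all $y$, where $0\le\gamma<1$, then*
$$\|e^+\|^2\le t\|e\|^2+(1-t)\big(1-(1-\gamma)\nu\big)\|d\|^2,\qquad \nu=\frac{2}{\alpha/\mu+3\Lambda/\alpha}<1. \tag{3.6}$$

*Proof.* The first relation in (3.4) is immediate. Since $e-e^+=(I-T)(e-Gd)$, we have $(M+K)v=Me-(\alpha I-A)d$, that is,
$$Kv=\alpha(p-d)+Au .$$
This gives the other two relations. Taking the inner product with $u=p+d$ yields
$$\alpha(\|p\|^2-\|d\|^2)=u^TKv-\|u\|_H^2 .$$
Substitution into $\|e^+\|^2=t\|e\|^2+(1-t)\|p\|^2-t(1-t)\|v\|^2$ proves (3.5).

Under the hypothesis of part 2, we have $Q\ge(1-\gamma)(\|u\|_H^2+\alpha t\|v\|^2)$ and $\|K\|\le2\sqrt{\alpha t\Lambda}$. By (3.4),
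$$2\alpha\|d\|\le\big(\alpha/\sqrt\mu+\sqrt\Lambda\big)\|u\|_H+2\sqrt\Lambda\sqrt{\alpha t}\,\|v\| .$$
The Cauchy–Schwarz inequality gives $4\alpha^2\|d\|^2\le(2\alpha^2/\mu+6\Lambda)(\|u\|_H^2+\alpha t\|v\|^2)$. Hence $Q\ge\alpha(1-\gamma)\nu\|d\|^2$, and (3.6) follows. Finally, $\mu\le\Lambda$ implies $\nu\le1/\sqrt3$. □

Part 2 applies whenever (3.3) does. Indeed, (3.3) allows us to choose $t$ with $\|T\|<t<1-\|(I-T)G\|$ for $T=W^l$. Then $Q>0$ for $(e,d)\ne0$ by (3.5) and convexity. By (3.4), the map $(e,d)\mapsto(u,v)$ is bijective. So $Q$ is a positive definite form in $(u,v)$, which is the hypothesis of part 2.

For one sweep, the choice $t=\theta$ cancels the multiple of the identity in $K$. Since $1-\theta=\alpha(\omega+\sigma)/\omega^2$, we get
$$K_1:=(1-\theta)B-M=-\frac\sigma\omega A+\frac\alpha{\omega^2}CS=-\sqrt\theta\,(A-\beta CS),\qquad \beta=\frac{\alpha}{\sigma\omega}. \tag{3.7}$$

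**Theorem 3.3.** *Let $A$ be any positive definite Toeplitz matrix, and suppose that*
$$\gamma:=\frac{\|H^{-1/2}(A-\beta CS)\|}{2\sqrt\alpha}<1. \tag{3.8}$$
*Then Method 1 is well defined, and $z^k\to z^*$ for every $q$, every $x^0$, and every sequence of positive integers $l_k$. More precisely,*
$$\|e^{k+1}\|^2\le\big[1-(1-\theta^{l_k})(1-\gamma)\nu\big]\|e^k\|^2. \tag{3.9}$$

*Proof.* By (3.7), $\|K_1^Ty\|\le2\gamma\sqrt{\alpha\theta}\|y\|_H$ for all $y$. If $B^Ty=0$, then $M^Ty=-K_1^Ty$, so
$$4\alpha\|y\|_H^2=\|M^Ty\|^2-\|(\alpha I-A)^Ty\|^2\le\|K_1^Ty\|^2\le4\gamma^2\alpha\theta\|y\|_H^2,$$
and $y=0$. Hence $\omega I+C$, $\omega I+S$, and $I-W$ are nonsingular.

Apply (3.6) with $T=W$, $t=\theta$, and $d=d^k$ to each sweep in (3.2). Induction on $j$ gives
$$\|e^{k,j}\|^2\le\theta^j\|e^k\|^2+(1-\theta^j)\big(1-(1-\gamma)\nu\big)\|d^k\|^2 .$$
Taking $j=l_k$ proves (3.9), and the factor there is at most $1-(1-\theta)(1-\gamma)\nu<1$. □

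**Corollary 3.4.** *Condition (3.8) holds in each of the following cases.*

1. *$A$ is any positive definite Toeplitz matrix, $\alpha>\Lambda/4$, and*
$$\sigma(\alpha+\sigma)>\frac{\alpha\|CS\|}{\sqrt\mu\,(2\sqrt\alpha-\sqrt\Lambda)} .$$
2. *$A\in\mathcal T(L)$, $\alpha\ge L/2$, and $\sigma>\sigma_0$.*

*Proof.* The first case follows from $2\sqrt\alpha\,\gamma\le\sqrt\Lambda+\beta\|CS\|/\sqrt\mu$.

Now let $A\in\mathcal T(L)$ and $\sigma\ge\sigma_0$, so that $\beta\le2/L$. For $u\in\mathbb R^n$, put $y=C^Tu$ and $y'=(I-\beta S^T)y$. Then $(A-\beta CS)^Tu=y'+S^Tu$, and Lemma 2.2 gives
$$\|y'\|^2\le\|y\|^2-\beta(2/L-\beta)\|S^Ty\|^2 .$$
By (2.2) and the parallelogram law,
$$2L\|u\|_H^2-\|(A-\beta CS)^Tu\|^2\ge2\beta(2/L-\beta)\|S^Ty\|^2+\|y'-S^Tu\|^2\ge0. \tag{3.10}$$
Suppose that $\sigma>\sigma_0$ and the middle expression vanishes. Then $S^Ty=0$ and $y=y'=S^Tu$, so $(S^T)^2u=0$. As $S$ is normal, $S^Tu=0$. Therefore $C^Tu=0$, $A^Tu=0$, and $u=0$. Thus $\gamma<\sqrt{L/(2\alpha)}\le1$ in the second case. □

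We turn to arbitrary parameters. For $A\in\mathcal T(L)$, we have $\rho(W)\le\|R\|\le\eta^2<1$. Let $K_l$ be the matrix $K$ of Lemma 3.2 for $T=W^l$ and $t=\theta^l$. Put $s=(1+\eta^2)/2$ and
$$b_l=\frac{l\sinh\tau}{\sinh l\tau}\le1,\qquad \delta_l=rb_l+24r\big(\sqrt{2\theta}+r\big)^2\frac{s^l}{1-s^l},$$
$$\gamma_l=\Big(1+\frac L\omega\Big)\sqrt{\frac r2}\;\frac{\sqrt{1+l^2\sinh^2\tau}}{\cosh l\tau}.$$
These numbers depend only on $\alpha,\sigma,L$, and $l$.

**Lemma 3.5.** *Let $A\in\mathcal T(L)$ and $l\ge1$.*

1. *For all $\alpha,\sigma>0$, we have $K_l=-\theta^{l/2}b_lA+E_l$, where $|u^TE_lv|\le\delta_l\|u\|_H\|v\|_H$ for all $u,v$.*
2. *If $\sigma\ge\sigma_0$, then $\|K_l^Tu\|\le2\gamma_l\sqrt{\alpha\theta^l}\,\|u\|_H$ for all $u$.*

*Proof.* By definition, $K_l=M(W^l-\theta^lI)(I-W^l)^{-1}$. Hence
$$K_l=K_1\psi(W),\qquad \psi(\xi)=\frac{\xi^l-\theta^l}{\xi-\theta}\cdot\frac{1-\xi}{1-\xi^l}.$$
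The function $\psi$ has no poles in $|\xi|<1$, and $\psi(\theta)=\theta^{(l-1)/2}b_l$.

*Part 1.* Write $\psi(\xi)=\psi(\theta)+\chi(\xi)(\xi-\theta)$. Since $W-\theta I=B^{-1}K_1$, formula (3.7) gives the decomposition with
$$E_l=\psi(\theta)\frac\alpha{\omega^2}CS+K_1\chi(W)B^{-1}K_1 .$$
By (2.2) and $\alpha L/\omega^2\le r$, the first term contributes at most $rb_l\|u\|_H\|v\|_H$. Lemma 2.2 and (3.7) also give
$$\|K_1y\|,\ \|K_1^Ty\|\le\sqrt L\,\big(\sqrt{2\theta}+r\big)\|y\|_H. \tag{3.11}$$

On the circle $|\xi|=s$, we have $|\xi-\theta|\ge(1-\theta)/2$ because $\eta^2\ge\theta$. Consequently $|1-\xi|\le3|\xi-\theta|$ and $|\psi(\xi)|\le6s^l/(1-s^l)$. By the maximum principle, the same bound holds for $\psi(\theta)$. Therefore
$$\max_{|\xi|=s}|\chi(\xi)|\le\frac{24}{1-\theta}\cdot\frac{s^l}{1-s^l}.$$
By (3.1), $\chi(W)B^{-1}=(\omega+\sigma)(\omega I+S)^{-1}\chi(R)(\omega I+C)^{-1}$. Since $(\omega+\sigma)/\omega^2=(1-\theta)/\alpha$, Lemma 2.3 yields
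$$\|\chi(W)B^{-1}\|\le\frac{24}\alpha\cdot\frac{s^l}{1-s^l}.$$
Together with (3.11), this proves part 1.

*Part 2.* Here $\|R\|\le\theta$. For $\xi=\theta\exp(2i\varphi)$, the inequalities $|\sin l\varphi|\le l|\sin\varphi|$ and $l\sinh\tau\le\sinh l\tau$ give
$$\frac{|\psi(\xi)|^2}{\theta^{l-1}}=\frac{\sin^2l\varphi}{\sin^2\varphi}\cdot\frac{\sinh^2\tau+\sin^2\varphi}{\sinh^2l\tau+\sin^2l\varphi}\le\frac{l^2\sinh^2\tau+\sin^2l\varphi}{\sinh^2l\tau+\sin^2l\varphi}\le\frac{1+l^2\sinh^2\tau}{\cosh^2l\tau}.$$
This bounds $\|\psi(R)\|$ by Lemma 2.3. It remains to use $\|\psi(W)\|\le(1+L/\omega)\|\psi(R)\|$, which follows from (3.1), and $\|K_1^Tu\|\le\sqrt{2L\theta}\|u\|_H$, which follows from (3.10). □

Let $N_*=N_*(\alpha,\sigma,L)$ be the least positive integer $N$ with the following property: Method 1 gives $z^k\to z^*$ for every $A\in\mathcal T(L)$, all $q$ and $x^0$, and every sequence with $\liminf l_k\ge N$.

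**Theorem 3.6.** *Let $\alpha,\sigma,L>0$.*

1. *The number $N_*$ exists, and $N_*\le\lceil26\,\Theta\log(2+r)\rceil$.*
2. *If $\sigma\ge\sigma_0$ and $\gamma_N<1$, then $N_*\le N$. In this case (3.9) holds on $\mathcal T(L)$, with $\gamma_N$ in place of $\gamma$, whenever $l_k\ge N$.*
3. *We have $N_*=1$ if $\alpha\ge L/2$ and $\sigma>\sigma_0$, and also if $\alpha\ge16L$ and $\sigma>0$ is arbitrary.*

*Proof.* Let $A\in\mathcal T(L)$, and define
$$\kappa=1+2r,\qquad V(e)=\alpha\|e\|^2+\frac{\|e\|_H^2}{2\kappa^2}.$$
We first show that an outer step with $l$ sweeps reduces $V$ by a factor independent of $l$, provided that
$$rb_l+\kappa\delta_l\le\tfrac14. \tag{3.12}$$
We use Lemma 3.2 with $T=W^l$, $t=\theta^l$, $e=e^k$, and $d=d^k$, and we set $X=\|u\|_H$ and $Y=\|e\|_H/\kappa$.

Since $\|H\|\le\Lambda\le2L$, we have $\|Ay\|_H\le2L\|y\|_H$ and $\|E_ly\|_H\le2L\delta_l\|y\|_H$. Thus (3.4), Lemma 3.5, and (3.12) imply
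$$\|p\|_H\le\tfrac\kappa2X+r(b_l+\delta_l)\|v\|_H\le\tfrac\kappa2X+\tfrac14\|v\|_H .$$
Combining this with $\|v\|_H\le\kappa Y+\|p\|_H$, we obtain
$$\|p\|_H\le\tfrac\kappa3(2X+Y),\qquad \|v\|_H\le\tfrac\kappa3(2X+4Y). \tag{3.13}$$
The two parts of $u^TK_lv$ now satisfy
$$\sqrt t\,b_l|u^TAv|\le b_l\sqrt{2Lt}\,X\|v\|\le\alpha t\|v\|^2+\tfrac12rb_l^2X^2\le\alpha t\|v\|^2+\tfrac18X^2,$$
$$|u^TE_lv|\le\tfrac1{12}X(2X+4Y)\le\tfrac13X^2+\tfrac16Y^2 .$$
Hence $Q\ge\frac12X^2-\frac16Y^2$. On the other hand, (3.4), (3.13), and convexity give
$$\|e^+\|_H^2-\|e\|_H^2\le(1-t)\big(\|p\|_H^2-\|e\|_H^2\big)\le\tfrac23(1-t)\kappa^2(X^2-Y^2).$$
Using (3.5) and $\|d\|\le\|e\|$, we conclude that
$$V(e^+)-V(e)\le(1-t)\Big(-\tfrac12X^2+\tfrac16Y^2+\tfrac13(X^2-Y^2)\Big)\le-\tfrac16(1-\theta)Y^2 .$$
As $V(e)\le(\alpha\kappa^2/\mu+\frac12)Y^2$, it follows that
$$V(e^{k+1})\le\Big(1-\frac{1-\theta}{6\alpha\kappa^2/\mu+3}\Big)V(e^k).$$
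Therefore $N_*\le N$ whenever (3.12) holds for all $l\ge N$.

*Part 1.* Let $l\ge26\,\Theta\log(2+r)$, and put $\varepsilon=\exp(-l/(2\Theta))\le(2+r)^{-13}$. We have
$$1-\eta=\min\Big\{\frac\alpha\omega,\frac{\omega+\sigma}{\omega+L}\Big\}\ge\frac1\Theta .$$
So $1-s\ge1/(2\Theta)$ and $s^l\le\varepsilon\le\frac12$.

The number $b_l=l/\sum_{j=0}^{l-1}\cosh((l-1-2j)\tau)$ is nonincreasing in $\tau$, and $\tau\ge\tau_0:=\alpha/\omega\in[1/\Theta,1)$. Using $\sinh\tau_0\le\frac32\tau_0$ and $\sinh y\ge\frac y2\exp(y/2)$ for $y\ge0$, we get $b_l\le3\varepsilon$. Hence $\delta_l\le49(2+r)^3\varepsilon$, and
$$rb_l+\kappa\delta_l\le99(2+r)^4\varepsilon\le\tfrac{99}{512}<\tfrac14 .$$

*Part 2.* For real $l\ge1$,
$$\frac{d}{dl}\log\gamma_l=\frac{l\sinh^2\tau}{1+l^2\sinh^2\tau}-\tau\tanh l\tau\le\frac{\tanh^2l\tau}{l}-\tau\tanh l\tau\le0 .$$
Thus $\gamma_l\le\gamma_N$ for $l\ge N$, and the claim follows from Lemma 3.5 and (3.6).

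*Part 3.* The case $\sigma>\sigma_0$ follows from Corollary 3.4 and Theorem 3.3. Let $\sigma\le\sigma_0$ and $r\le\frac1{16}$. Then $\sqrt\theta\le\eta=(L-\sigma)/(\omega+L)\le r$, and
$$\delta_l\le r+24(1+\sqrt2)^2r^3\,\frac{1+r^2}{1-r^2}\le2r .$$
Hence $rb_l+\kappa\delta_l\le13r/4<\frac14$ for every $l\ge1$. □

## 4. Optimality of the parameters and sweep counts

We now bound $N_*$ from below. All counterexamples have positive definite $C$ and $S$, as required in Theorem 3.1, and use a constant number of sweeps. Let
$$J_l=W^l+(I-W^l)G=I-2(1-\theta^l)(M+K_l)^{-1}A. \tag{4.1}$$

**Lemma 4.1.** *Suppose that, for some real Toeplitz matrix, the eigenvalues of $C$ and $S$ lie in the interior of $\mathbb D_L$ and $\rho(J_l)>1$. Then there are such a matrix $A$ and a vector $q$ for which Method 1 with $l_k\equiv l$ fails to converge to $z^*$ for almost every $x^0$. In particular, $N_*>l$.*

*Proof.* For each $D=\operatorname{diag}(\pm1)$, the determinant of $W^l+(I-W^l)GD$ is a rational function of the entries $a_j$. It is not identically zero, since it tends to $1$ for $A=hI$ and $h\to\infty$. The hypotheses are open conditions, so after a small Toeplitz perturbation all these determinants are nonzero. On each orthant, the map $x^k\mapsto x^{k+1}$ then agrees with an invertible affine map. Hence preimages of null sets are null sets.

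Take $x^*=(1,\dots,1)^T$ and $q=-2Ax^*$, so that $z^*=2x^*$. If $z^k\to z^*$, then for large $k$ we have $x^k=z^k/2>0$ and $e^{k+1}=J_le^k$. Some $e^k$ must therefore lie in the proper subspace $\{e:J_l^me\to0\text{ as }m\to\infty\}$. This confines $x^0$ to a countable union of null sets. □

**Lemma 4.2.** *The hypothesis of Lemma 4.1 is satisfied if*
$$\frac{\alpha}{2L}<\theta^{l/2}b_l-\theta^l. \tag{4.2}$$

*Proof.* Put $g_1=2(1-\theta^l)/\alpha$ and $g_2=(1-\theta^{l/2}b_l)/\alpha$. Condition (4.2) says that $g_1-2g_2>1/L$. Fix $0<L'<L$ and $n\ge3$ such that
$$\Delta:=(g_1-2g_2)\cos^2\frac\pi{n+1}-\frac1{L'}>0 .$$
For small $\varepsilon>0$, let $h=\varepsilon^2/L'$, and let $A$ be tridiagonal with $a_0=2h$ and $a_{\pm1}=\pm\varepsilon$. The eigenvalues of $C$ and $S$ have the form $h+iy$ with $|y|\le\varepsilon$. They lie in the interior of $\mathbb D_L$ as soon as $h<L-L'$.

Since $H=2hI$, Lemma 3.5 gives $\|E_l\|=O(\varepsilon^2)$. Hence $M+K_l=\alpha(I+g_2A)+O(\varepsilon^2)$, and (4.1) becomes
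$$J_l=f(A)+O(\varepsilon^3),\qquad f(\lambda)=1-g_1\lambda+g_1g_2\lambda^2 .$$
The matrix $A$ is normal and has the eigenvalue $\lambda=2h+2i\varepsilon\cos\frac\pi{n+1}$, for which
$$|f(\lambda)|^2=1+4g_1\Delta\,\varepsilon^2+O(\varepsilon^3).$$
By the Bauer–Fike theorem [3] and continuity of eigenvalues, each eigenvalue of a normal $n\times n$ matrix $P$ lies within $2n\|E\|$ of an eigenvalue of $P+E$. With $P=f(A)$, this gives $\rho(J_l)>1$ for small $\varepsilon$. □

**Theorem 4.3.**

1. *If $(\alpha+\sigma)^2<2L\sigma$, then Method 1 with $l_k\equiv1$ fails for some $A\in\mathcal T(L)$, $q$, and $x^0$. Consequently,*
$$\alpha\ge L/2\iff N_*(\alpha,\alpha,L)=1\iff N_*(\alpha,\sigma,L)=1\ \text{ for all }\sigma>\sigma_0 .$$
2. *There is an absolute constant $r_0$ such that, for $r=L/\alpha\ge r_0$ and every $\sigma>0$,*
$$\tfrac1{100}\,\Theta\log(2+r)\le N_*\le\lceil26\,\Theta\log(2+r)\rceil .$$
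3. *As $L/\alpha\to\infty$, uniformly for $\sigma\ge L$,*
$$N_*=\Big(\frac12+o(1)\Big)\frac\sigma\alpha\log\frac L\alpha .$$

*Proof.* For $l=1$, condition (4.2) reads $\omega^2<2L\sigma$. If $\alpha<L/2$, it holds both for $\sigma=\alpha$ and for $\sigma=L/2>\sigma_0$. If $\alpha\ge L/2$, then $\alpha>\sigma_0$, and Theorem 3.6 applies. This proves part 1.

Next we show that
$$N_*\ge\frac{\log(2r)}{2\tau}\qquad\text{if }\sigma\ge\alpha\text{ and }r\ge28. \tag{4.3}$$
Let $l$ be the largest integer strictly below $\log(2r)/(2\tau)$. Then $\theta^l>1/(2r)$. Since $\tau<1$ and $\log(2r)>4$, we also have $l\tau\ge1$. The inequality $b_l\ge2l\tau\,\theta^{l/2}$ now gives
$$\theta^{l/2}b_l-\theta^l\ge\theta^l>\frac1{2r}.$$
So $N_*\ge l+1$ by Lemmas 4.1 and 4.2, and (4.3) follows.

The upper bound in part 2 is Theorem 3.6. For the lower bound, we distinguish two cases.

• *Case I: $\omega^2\ge\alpha L$.* For $r\ge28$, we have $\sigma\ge\alpha$, $\ \tau\le\alpha/\sigma\le2\alpha/\omega$, and $\Theta\le2\omega/\alpha$. Thus (4.3) gives $N_*\ge\frac18\Theta\log(2+r)$.

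• *Case II: $\omega^2<\alpha L$.* Scaling $A,q,\alpha,\sigma,L$ by a common factor does not change the iterates, so we may take $L=3$. Then $\alpha=3/r$ and $\omega<3/\sqrt r$ are small for large $r$. Let
$$A=\begin{bmatrix}2&-1\\1&2\end{bmatrix},\qquad C=I,\qquad S=\begin{bmatrix}1&-1\\1&1\end{bmatrix}.$$
The eigenvalues $1$ and $1\pm i$ lie in the interior of $\mathbb D_3$. On the eigenvector of $S$ for $1+i$, the matrices $W$ and $G$ act as the scalars
$$\xi=\frac{(1-\sigma)(1+i-\sigma)}{(1+\omega)(1+i+\omega)},\qquad g=\frac{\alpha-2-i}{\alpha+2+i}.$$
Here $|1+g|\le\alpha$ and $\log\xi=-\frac12(3-i)(\omega+\sigma)+O(\omega^2)$. For large $r$, therefore,
$$\xi=\exp(-\varphi_1+i\varphi_2),\qquad 0<\varphi_1\le4\omega,\qquad \omega/4\le\varphi_2\le2\omega .$$

The matrix $J_l$ has the eigenvalue $2\xi^l-1+(1-\xi^l)(1+g)$. Suppose that $\cos l\varphi_2\le0$ and $l\le\bar l:=\log(r/6)/(8\omega)$. Then $\operatorname{Re}\xi^l\le0$ and $|\xi|^{2l}\ge2\alpha$. As $\alpha<1$, we obtain
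$$\rho(J_l)\ge\sqrt{1+8\alpha}-2\alpha>1 .$$
Every interval of length $3\pi/\varphi_2$ contains a subinterval of length $\pi/\varphi_2\ge1$ on which $\cos l\varphi_2\le0$. For large $r$, we have $\bar l/2\ge12\pi/\omega\ge3\pi/\varphi_2$, so a suitable integer $l$ exists in $[\bar l/2,\bar l]$. Since $\Theta\le6/\omega$, Lemma 4.1 gives $N_*\ge\frac1{96}\Theta\log(r/6)$. This proves part 2 for sufficiently large $r_0$.

For part 3, note that $\alpha/\sigma\le1/r$, so $\tau=(1+o(1))\alpha/\sigma$ uniformly. The lower bound follows from (4.3). For large $r$, we also have $\sinh\tau\le2\tau$ and $1+L/\omega\le2$, whence
$$\gamma_l\le2\sqrt{2r}\,(1+2l\tau)\exp(-l\tau).$$
For fixed $\varepsilon>0$ and large $r$, this is less than $1$ whenever $l\tau\ge(\frac12+\varepsilon)\log r$. Part 2 of Theorem 3.6 gives the matching upper bound. □

## 5. An example

We compare the old and new conditions analytically on a model obstacle problem.

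**Example 5.1.** Let $n\ge3$, $|c|\le1$, and $0\le h\le n^{-2}$. Consider the tridiagonal convection–diffusion–reaction matrix with
$$a_0=2+2h,\qquad a_1=-1-c,\qquad a_{-1}=-1+c .$$
It is positive definite, with $\mu=2h+2-2\cos\frac\pi{n+1}=O(n^{-2})$. The eigenvalues of $C$ and $S$ have the form $1+h-\cos\varphi-ic\sin\varphi$, so $A\in\mathcal T(2+2h)$. Take $\alpha=\sigma=1+h$. By Corollary 3.4, Method 1 converges for every $n$ and all $l_k\ge1$.

For $h=0$, the matrix $C$ is singular, and Theorem 3.1 does not apply. For $h>0$, let $y$ be a unit eigenvector of $H$ for $\mu$. Lemma 2.2 and (3.11) show that $\|Ay\|$ and $\|K_1y\|$ are $O(1/n)$. Since $G=I-2M^{-1}A$ and $W=\frac14I+B^{-1}K_1$, we get $\zeta\ge1-O(1/n)$ and $\|W\|\ge\frac14-O(1/n)$. Condition (3.3) therefore demands at least $(1-o(1))\log_4n$ sweeps per outer step, although one is enough.

## 6. Conclusions

With the parameters of Corollary 3.4, the MCSCS method solves every positive definite Toeplitz LCP with arbitrary numbers of inner sweeps. On the class $\mathcal T(L)$ and for arbitrary parameters, the number of sweeps needed for convergence is bounded in terms of $\alpha/L$ and $\sigma/L$ alone, although the rate of convergence still depends on $\mu$. The bound has the exact worst-case order for large $L/\alpha$, and $\alpha=L/2$ is the exact one-sweep threshold when $\sigma=\alpha$.

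Two questions remain open. We have not determined whether $N_*=1$ for $L/2\le\alpha<16L$ and $\sigma\le\sigma_0$, where Theorem 3.6 bounds $N_*$ by an absolute constant. We also do not know whether the order of $N_*$ decreases when the class is restricted to symmetric matrices.
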